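# Identifying Nonlinear Independent Representations with the Exact Number of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) uses distribution shifts to separate changing latent variables from invariant ones. For $n_s$ changing variables, the known subspace guarantee needs $n_s+1$ distributions and a matrix of score differences with full column rank. We determine exactly how far this requirement can be lowered, for every smoothness of the densities and of the mixing. The two smoothness orders define an integer $m$, and the rank condition is replaced by the condition that the matrix has *width* at most $m$. Width one means full column rank. When the densities are $C^1$ and at least as smooth as the mixing, this condition is necessary for every model, and generically sufficient for every pattern of changes. Generic shifts need exactly $n_s+2-m$ distributions, while the best shifts need exactly $1+\lceil n_s/m\rceil$. If densities and mixing are both $C^r$ with $r>1$, then $m=\min\{n_s,\lceil 1/(r-1)\rceil\}$, so every count from $2$ to $n_s+1$ occurs. For $r<2$, the generic count also gives component-wise identifiability, without prior knowledge of $n_s$.

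## 1 Introduction

Representation learning treats data as the image of latent variables under an unknown nonlinear map and tries to invert that map. Independence of the latent variables does not determine the inverse [6]. A standard remedy is to observe several distributions that share the map [5, 7, 9]. In the continual setting of Sun et al. [18], these arrive one at a time. The number required is then the time a learner must wait for a guarantee.

Two counts are standard for general mixing. With $2n_s+1$ sufficiently different distributions, each of the $n_s$ changing variables is identifiable [10]. With $n_s+1$, they are identifiable as a group [11, 18]. The second result, which is the main theorem of [18], inverts a matrix of score differences and so spends one distribution per variable. This leaves a question: **is one distribution per variable a property of the problem, or only of the argument?**

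In this paper we answer the question for $C^r$ densities and $C^q$ mixing, for all real $r,q\ge0$. The likelihood ratios fix a family of level sets, and any competing representation must also preserve the probability inside these sets. The rank argument does not use this second constraint. We show that it lets one shift identify a group of $m$ variables, where $m$ is roughly $q/(r-1)$, and we prove that no larger group is possible. Table 1 illustrates the resulting counts.

**Table 1.** Distributions needed for $n_s=12$ when densities and mixing are both $C^r$. The counts in [18] and [10] are 13 (subspace) and 25 (component-wise).

| Smoothness | $m$ | Generic shifts | Best shifts |
|---|---|---|---|
| $r\le 1$ | 12 | 2 | 2 |
| $r=9/8$ | 8 | 6 | 3 |
| $r=5/4$ | 4 | 10 | 4 |
| $3/2\le r<2$ | 2 | 12 | 7 |
| $r\ge2$ | 1 | 13 | 13 |

The $C^2$ class of [18] is the borderline case. There we show that full rank on a dense set is necessary and sufficient. At any lower common smoothness, fewer distributions give a stronger conclusion.

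## 2 Related Work

**Nonlinear ICA with multiple distributions.** Cancelling the unknown Jacobian by comparing distributions goes back to [5, 7]. Kong et al. [10] treated models with changing and invariant variables. The subspace theorem with $n_s+1$ distributions appears in Li et al. [11] and Sun et al. [18]. Acartürk et al. [1] prove block identifiability in causal models from full rank almost everywhere. These three results are the closest to ours, and each needs at least $n_s+1$ distributions. Smaller counts are known when the mixing is sparse [12] or triangular [14]. We impose no such structure. Shrestha and Fu [17] handle unknown latent dimensions under a set-wise variability assumption, without determining how many distributions a given class of densities needs.

**The role of smoothness.** Discontinuities [2] and kinks [13] of a density help identification when the mixing is too smooth to create them. Our main theorem concerns the opposite situation, where the densities are at least as smooth as the mixing. That dimension counts can fail without differentiability is classical, both for sufficient statistics [4] and in Kolmogorov's superposition theorem, which Kahane proved by a Baire argument [8].

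**Borrowed techniques.** Adding a fast oscillation that leaves a prescribed slow term is an idea of Nash [15]. Our counterexamples use the conditional distribution functions and measure-preserving rotations of [6]. They also use the fixed-point treatment of Jacobian equations of Dacorogna and Moser [3], which we carry out in a space of dominating mixed smoothness [16].

## 3 Identifiable Nonlinear ICA with Few Distributions

We describe the model in Section 3.1, state the results in Section 3.2, and explain the method in Section 3.3.

### 3.1 Problem Setting

The data are generated as

$$\mathbf x=g(\mathbf z_s,\mathbf z_c),\qquad \mathbf z\mid\mathbf u_t\sim P_t=\prod_{i=1}^n p_{t,i}(z_i)\,dz_i,\qquad t=0,\dots,k. \tag{1}$$

There are $T=k+1\ge2$ domains. The map $g$ is a homeomorphism from $\mathbb R^n$ onto its image, and all densities are positive and $C^r$. Each coordinate of $\mathbf z_s=(z_1,\dots,z_{n_s})$ changes its density in some domain, and the $n_c$ coordinates of $\mathbf z_c$ never do. We assume $n_s\ge2$ and $n_c\ge1$. For a non-integer exponent, $C^r$ denotes the local Hölder class.

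For $C\subseteq\{1,\dots,n_s\}$, define

$$\gamma_i=\Big(\log\frac{p_{t,i}}{p_{0,i}}\Big)_{t=1}^k,\qquad L_C(z_C)=\sum_{i\in C}\gamma_i(z_i),\qquad \Phi_C=\big[\gamma_i'(z_i)\big]_{i\in C}.$$

The last definition requires $r\ge1$. We omit $C$ when it contains all changing indices. Thus $L$ is the vector of log-likelihood ratios, and $\Phi$ is the $k\times n_s$ matrix of score differences used in [18].

**Estimates.** A *$C^q$ estimate* consists of a mixing function $\hat g=g\circ h$ and product laws $\hat P_t$ with positive continuous marginal densities, which reproduce the law of $\mathbf x$ in every domain. Here $h$ is a bijection of $\mathbb R^n$ with $h,h^{-1}\in C^q$, and $\mathbf z=h(\hat{\mathbf z})$. The setting of [18], where $g$ and $\hat g$ are $C^2$ diffeomorphisms, has $q=2$. We write $\hat{\mathbf z}_s$ for the estimated coordinates whose law changes, and $\hat{\mathbf z}_c$ for the others. The number of coordinates in $\hat{\mathbf z}_s$ is not prescribed.

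**Change patterns.** A new domain may change only some variables. A *pattern* gives, for each $i\le n_s$, a partition of $\{0,\dots,k\}$ into at least two classes, with $p_{t,i}$ constant on each class. Then $\gamma_i$ takes values in

$$V_i=\{v\in\mathbb R^k: v_t=v_{t'}\text{ whenever $t,t'$ share a class}\},\qquad v_0:=0.$$

The *full pattern* has only singleton classes.

**Generic models.** Give $C^r(\mathbb R)$ the topology of $C^r$ convergence on compact sets. Let $\mathcal D^r$ be the set of log-densities in the closure of $C^\infty(\mathbb R)$. For integer $r$, this is the set of all $C^r$ log-densities. The map $\theta\mapsto\int e^\theta$ is lower semicontinuous, so $\mathcal D^r$ is a $G_\delta$ subset of a Fréchet space and is completely metrizable.

The models with a given pattern form a product of copies of $\mathcal D^r$, one for each changing variable and class. We discard the closed nowhere dense set where some $\gamma_i$ vanishes identically. A property is *generic* if it holds on a countable intersection of dense open sets. Our generic sets do not depend on $g$ or on the invariant densities.

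### 3.2 Identifiability Theory of Nonlinear ICA

In our notation, the theorem to be improved is the following.

**Lemma 1 ([11], [18, Theorem 1]).** *Let $r=q=2$. If $\Phi$ has rank $n_s$ everywhere, then $\mathbf z_s$ is a function of $\hat{\mathbf z}_s$ for every estimate with $n_s$ changing variables.*

Smoothness enters our results through one integer $m=m(r,q)$. If $r<\max\{1,q\}$, put $m=n_s$. Otherwise, let $m$ be the largest integer in $\{1,\dots,n_s\}$ such that

$$m=1,\qquad\text{or}\qquad m(r-1)<q,\qquad\text{or}\qquad m(r-1)=q=1. \tag{2}$$

In this second case, $m\ge2$ forces $0<q<2$ and $r<2$.

#### 3.2.1 Component-wise Identifiability for Changing Variables

**Definition 1.** A model is *component-wise identifiable* if, for every $C^q$ estimate, $\hat{\mathbf z}_s$ has $n_s$ coordinates and equals $\mathbf z_s$ up to a permutation and a homeomorphism of each coordinate.

**Proposition 1.** *A generic model is component-wise identifiable in each of the following cases:*

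1. *$r\ge q\ge1$, $m\ge2$, the pattern is full, and $T\ge n_s+2-m$.*
2. *$r<\max\{1,q\}$, for any pattern and any $T\ge2$.*

Appendix A1.4 contains the proof. Both cases use at most $n_s$ distributions, and both identify the number of changing variables. The need to know this number is listed as a limitation in [18].

#### 3.2.2 Subspace Identifiability for Changing Variables

**Definition 2.** A model is *subspace identifiable* if, for every $C^q$ estimate, $\mathbf z_s$ is a function of $\hat{\mathbf z}_s$.

**Definition 3 (Width).** With $\min\emptyset=\infty$, the *width* of $\Phi$ is

$$w(\Phi)=\max_{C\ne\emptyset}\ \min\big\{|\operatorname{supp}(\xi^\top\Phi_C)|:\ \xi\in\mathbb R^k,\ \xi^\top\Phi_C\neq0\big\}.$$

Thus $w\le m$ says that within any set of variables, some combination of the shifts involves at least one and at most $m$ of them. The inner minimum is also the least number of columns whose deletion lowers the rank of $\Phi_C$. In particular, $w=1$ exactly when $\Phi$ has full column rank. Our main result is the following.

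**Theorem 1.** *Let $r\ge\max\{1,q\}$, and consider the condition*

$$w(\Phi(\mathbf z_s))\le m\quad\text{for all $\mathbf z_s$ in a dense subset of }\mathbb R^{n_s}. \tag{W}$$

1. *Every subspace identifiable model satisfies (W).*
2. *If $m=1$, every model satisfying (W) is subspace identifiable.*
3. *If $m\ge2$, then for every pattern, a generic model is subspace identifiable if and only if it satisfies (W).*

The proof occupies Appendices A1.1–A1.3. Part 2 is a mild extension of Lemma 1, and parts 1 and 3 are the new content. For a generic model, (W) can be read from the pattern, by computing the width of a matrix whose $i$th column is a generic vector of $V_i$. The exact counts follow.

**Theorem 2.** *Let $r,q\ge0$.*

1. *A generic model with the full pattern is subspace identifiable if $T\ge n_s+2-m$, and is not subspace identifiable otherwise.*
2. *A subspace identifiable model with $T$ domains exists if and only if $T\ge1+\lceil n_s/m\rceil$.*

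Appendix A1.5 gives the proof.

**Changing fewer variables can identify more.** Take $n_s=4$, $T=3$ and $m=2$, and compare the patterns

$$\begin{bmatrix}*&*&*&*\\ *&*&*&*\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}*&*&0&0\\ *&*&*&*\end{bmatrix}.$$

Both have generic rank two, so Lemma 1 covers neither. The first has width three and is generically unidentifiable. The second has width two and is generically identifiable: the first shift identifies $(z_1,z_2)$, after which the second identifies $(z_3,z_4)$.

### 3.3 Method

The observed domains determine all the complex measures $e^{\mathrm i\zeta\cdot L}P_0$. These measures factorize in every estimate, and so do their limits. The limits therefore act as additional domains that need not be observed.

Suppose that $\xi\cdot L$ is stationary in all but $m$ variables, and take $\zeta=\lambda\xi$ with $\lambda$ large. Each of these $m$ log-ratios can contain an oscillation of size about $\lambda^{-r}$ that resonates with this frequency. Together they leave a non-oscillating term of size $\lambda^{-m(r-1)}$. Against a $C^q$ test function, the oscillating remainder has size $\lambda^{-q}$. When the first term dominates, we obtain limits concentrated at prescribed values of the variables. When it does not, we construct coordinates in which changing and invariant variables can be rotated into each other.

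## 4 Conclusion

We replaced the rank condition for subspace identifiability by a width condition, and found the exact number of distributions at every smoothness. One distribution per variable is necessary for $C^2$ densities and mixing, and unnecessary at every lower common smoothness.

**Limitation.** Genericity is meant in the sense of Baire category, so it does not certify a particular parametric family. By Theorem 1, infinitely smooth densities always need $n_s+1$ distributions. The results assume exact matching of distributions, and we give no algorithm or experiments.

**Future work.** It remains open whether Theorem 1(3) holds with probability one under natural priors, and whether its conclusion is component-wise for every pattern.

# Appendix

## A1 Proof and Discussion

Section A1.1 constructs the limits described in Section 3.3. Sections A1.2 and A1.3 prove sufficiency and necessity in Theorem 1. Sections A1.4 and A1.5 prove Proposition 1 and Theorem 2. We begin with three facts used throughout.

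First, matching the observed laws means that $h$ pushes $\hat P_t$ to $P_t$. The likelihood ratios therefore agree almost everywhere, and by continuity everywhere:

$$L(h_s(\hat{\mathbf z}))=\sum_{j=1}^n\hat\gamma_j(\hat z_j). \tag{A1}$$

Here $h_s=(h_1,\dots,h_{n_s})$, and $\hat\gamma_j$ is the vector of estimated log-ratios. The right side does not depend on $\hat{\mathbf z}_c$.

Second, adding a $C^r$-small function with fixed compact support to a log-density, and renormalizing, is a small perturbation. In particular, every model can be approximated by models that are smooth on a given compact set. Renormalizing changes $L$ only by a constant.

Third, for $r\ge1$, let $O$ be the set of points near which every $\Phi_C$ has constant rank. Ranks are lower semicontinuous and take finitely many values, so $O$ is open and dense. The width is locally constant on $O$. Hence (W) holds exactly when $w\le m$ throughout $O$.

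### A1.1 Limits of tilted distributions

Let $P_{0,C}$ be the law of $z_C$ in domain $\mathbf u_0$, with density $p_{0,C}$. A *tilt* is a complex measure $Ae^{\mathrm i\zeta\cdot L_C}P_{0,C}$ with $A\in\mathbb C$ and $\zeta\in\mathbb R^k$. A measure $\nu$ is a *limit of tilts on $B$* if, for any finitely many $\psi\in C^q_c(B)$ and any $\epsilon>0$, one tilt $\tau$ satisfies $|\tau(\psi)-\nu(\psi)|<\epsilon$ for all of them.

**Lemma 2.** *Let $r\ge\max\{1,q\}$ and $m\ge2$, and fix a pattern. A generic model has the following property.*

*Let $C=R\sqcup S$ with $1\le|R|\le m$. Let $B=\prod_{i\in C}I_i$ be a bounded open box with rational endpoints. Let $a,b\in B$ be equal, or differ in a single coordinate that belongs to $R$. Suppose that $\xi\in\mathbb R^k$ satisfies*

$$\xi\cdot\gamma_l'(a_l)=0\quad(l\in S),\qquad \xi\cdot\gamma_i'\ne0\text{ on }\bar I_i\quad(i\in R).$$

*Put $E=\{i\in C:\xi\not\perp V_i\}$, which contains $R$. Then*

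$$\nu=(\delta_{a_E}+\delta_{b_E})\otimes P_{0,C\setminus E}$$

*is a limit of tilts on $B$.*

*Proof.* **Step 1: reduction to a perturbation.** Call a model *$\epsilon$-good* if it has finitely many tilts $\tau_1,\dots,\tau_N$ with

$$\sup_{\psi\in C_c^q(B),\ \|\psi\|_{C^q}\le1}\ \frac1N\sum_{j=1}^N|\tau_j(\psi)-\nu(\psi)|<\epsilon. \tag{A2}$$

For fixed $(C,E,B,a,b,\epsilon)$, the good models form an open set. The boundary of an open set is nowhere dense. So a generic model lies on the boundary of none of the countably many such sets with rational $a,b,\epsilon$.

We show below that a model satisfying the hypotheses is a limit of $\epsilon$-good models, for every $\epsilon>0$. This suffices. Since $q>0$, moving $a,b$ to nearby rational points changes $\nu(\psi)$ by less than $\epsilon$, uniformly in $\psi$ and in the model. For rational $\epsilon$, a generic model is therefore $2\epsilon$-good for those rational points, and $3\epsilon$-good for $a,b$. Summing (A2) over finitely many test functions, with $\epsilon$ small, shows that one $\tau_j$ serves all of them.

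**Step 2: preparation.** Put $\phi_i=\xi\cdot\gamma_i$. For $i\in C\setminus E$ we have $\phi_i=0$. For $i\in E$, choose $v_i\in V_i$ with $\xi\cdot v_i=1$. Adding $\omega v_i$ to $\gamma_i$ adds the function $\omega$ to $\phi_i$, and preserves both the pattern and $P_0$. Constants caused by renormalization are absorbed in the factor $A$ of a tilt.

First make the densities smooth near $\bar B$. For $l\in S\cap E$, approximate $\phi_l$ near $\bar I_l$ by a nonconstant polynomial whose derivative vanishes at $a_l$. Then multiply $\phi_l'$ by $\chi((z_l-a_l)/\sigma)$, where $\chi$ is smooth, vanishes exactly on $[-1,1]$, and equals one outside $[-2,2]$. The change in $\phi_l'$ has size $O(\sigma)$ and bounded derivative. So the change in $\phi_l$, cut off outside a fixed neighborhood of $\bar I_l$, has $C^r$ norm $O(\sigma^{2-r})$. This is small because $r<2$.

Now $\phi_l$ is constant on $Q_l=[a_l-\sigma,a_l+\sigma]$ and has finitely many other critical points in $I_l$. Put $Q_l=I_l$ for $l\in S\setminus E$, and $Q=\prod_{l\in S}Q_l$. By the Riemann–Lebesgue lemma,

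$$e_\lambda:=\prod_{l\in S}e^{\mathrm i\lambda(\phi_l(z_l)-\phi_l(a_l))}\longrightarrow\mathbf 1_Q\quad\text{weakly in }L^2\text{ as }\lambda\to\infty.$$

The measure $\nu$ is a product, because $a$ and $b$ differ in at most one coordinate. For small $\sigma$ we can therefore choose real $f_i\in C_c^\infty(I_i)$, $i\in R$, so that

$$\nu'=\mathbf 1_Q(z_S)\prod_{i\in R}f_i(z_i)\,P_{0,C}$$

differs from $\nu$ by less than $\epsilon/2$, uniformly on the test functions in (A2). From now on we perturb only the $\phi_i$ with $i\in R$, which leaves $\nu$ and $\nu'$ unchanged.

**Step 3: one oscillation.** If $m(r-1)<q$, choose $\beta$ with $r-1<\beta<q/m$. If $m(r-1)=q=1$, put $\beta=1/m$. In both cases $0<\beta<1$ and $r\le1+\beta$. For $0<\eta\le1$ and large $\lambda$, put $\delta=\eta\lambda^{-\beta}$ and add to $\phi_i$ the function

$$\omega_i=-2\lambda^{-1}\delta f_i\sin(\lambda\phi_i).$$

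For all sufficiently large $\lambda$,

$$\|\omega_i\|_\infty+\|\omega_i'\|_\infty\le c_1\eta\lambda^{-\beta},\qquad\|\omega_i''\|_\infty\le c_1\eta\lambda^{1-\beta}, \tag{A3}$$

where $c_1$ depends only on $f_i$ and on an upper bound for $|\phi_i'|$. Hence $\|\omega_i\|_{C^{1+\beta}}=O(\eta)$.

Let $F(x,\theta)=\exp(\mathrm i\theta-2\mathrm ix\sin\theta)$. Its mean over $\theta$ is $J(x)=x+O(x^2)$, and $|J|\le1$. Write

$$F_i=F(\delta f_i,\lambda\phi_i)=e^{\mathrm i\lambda(\phi_i+\omega_i)},\qquad J_i=J(\delta f_i).$$

The perturbed model has the tilt $\tau_\lambda=\delta^{-|R|}e_\lambda\prod_{i\in R}F_i\,P_{0,C}$. Telescoping $\prod F_i-\prod J_i$ gives

$$\tau_\lambda(\psi)-\nu'(\psi)=\int\psi D_\lambda+\delta^{-|R|}\sum_{i\in R}\int\psi\,(F_i-J_i)\,p_{0,i}H_i. \tag{A4}$$

Here $H_i$ is uniformly bounded and does not depend on $z_i$, and

$$D_\lambda=\Big(e_\lambda\prod_{i\in R}\delta^{-1}J_i-\mathbf 1_Q\prod_{i\in R}f_i\Big)p_{0,C}.$$

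Since $\delta^{-1}J_i\to f_i$ uniformly, $D_\lambda$ is bounded and tends weakly to zero in $L^2(B)$.

**Step 4: the case $m(r-1)<q$.** The test functions form a precompact subset of $L^2(B)$. So the first term of (A4) tends to zero uniformly in $\psi$.

The function $F-J$ has mean zero in $\theta$, so it has periodic mean-zero antiderivatives of every order. Also, $\phi_i'\ne0$ near $\bar I_i$. Two integrations by parts give

$$\int u\,(F_i-J_i)p_{0,i}\,dz_i=O(\lambda^{-2})\|u\|_{C^2}$$

for $u$ supported near $\bar I_i$. The same integral is trivially $O(\|u\|_\infty)$.

Mollify $\psi$ in $z_i$ at scale $1/\lambda$ with an even kernel. Since $q<2$, this splits $\psi$ into a part of size $O(\lambda^{-q})$ and a part whose $C^2$ norm in $z_i$ is $O(\lambda^{2-q})$. The second term of (A4) is thus $O(\eta^{-m}\lambda^{m\beta-q})$, which tends to zero. Taking $\eta$ small and then $\lambda$ large gives a nearby $\epsilon$-good model, with $N=1$.

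**Step 5: the case $m(r-1)=q=1$.** Here one oscillation leaves a bounded error, so we use many. Let $G(x,\theta)=-\mathrm ie^{\mathrm i\theta}+O(x)$ be the mean-zero antiderivative of $F-J$ in $\theta$. Evaluating $G$ and $\partial_xG$ at $(\delta f_i,\lambda\phi_i)$, put

$$Y_i=G\,\frac{p_{0,i}}{\phi_i'}-\int_{a_i}^{z_i}\Big[\delta f_i'\,\partial_xG\,\frac{p_{0,i}}{\phi_i'}+G\Big(\frac{p_{0,i}}{\phi_i'}\Big)'\Big].$$

Then $Y_i'=\lambda(F_i-J_i)p_{0,i}$. By the Riemann–Lebesgue lemma, $Y_i=-\mathrm ie^{\mathrm i\lambda\phi_i}p_{0,i}/\phi_i'+o(1)$ uniformly. Moreover, $\delta^{-|R|}\lambda^{-1}\le\eta^{-m}$. One integration by parts turns (A4) into

$$\tau_\lambda(\psi)-\nu'(\psi)=\int_BW_\lambda\cdot(\psi,\nabla\psi).$$

The vector field $W_\lambda$ tends weakly to zero in $L^2(B)$, and $\|W_\lambda\|_2\le K$ for large $\lambda$. The constant $K$ depends on the $\phi_i$, $i\in R$, only through a lower bound for $|\phi_i'|$.

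Apply Step 3 repeatedly, each time to the current $\phi_i$, with frequencies $\lambda_1\ge1$ and $\lambda_{j+1}\ge2\lambda_j$. By (A3), the total perturbation has $C^1$ norm $O(\eta)$. Over a distance $d$, its derivative varies by at most

$$c_1\eta\sum_j\lambda_j^{-\beta}\min\{2,\lambda_jd\}=O(\eta d^\beta).$$

These bounds do not depend on the number of repetitions. Fix $\eta$ so small that the model stays as close as required, and that each $|\phi_i'|$ stays within a factor two of its initial value. The constants $c_1$ and $K$ can then be taken the same at every stage.

Given $N$, choose $\lambda_1,\dots,\lambda_N$ successively so large that:

- the corresponding fields satisfy $\|W_j\|_2\le K$ and $|\langle W_j,W_l\rangle|\le1/N$ for $l<j$;
- each perturbation changes every earlier tilt by less than $\epsilon/(4N)$ in $L^1(B)$.

The Gram matrix of the $W_j$ then has norm at most $K^2+1$. By the Cauchy–Schwarz inequality,

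$$\frac1N\sum_j\Big|\int_B W_j\cdot(\psi,\nabla\psi)\Big|\le\sqrt{\frac{K^2+1}{N}}\ \|(\psi,\nabla\psi)\|_2.$$

For large $N$ this is uniformly below $\epsilon/4$. The three errors add up to less than $\epsilon$, so the final model is $\epsilon$-good. ∎

**Transfer to an estimate.** Let $\hat B$ be an open box with $h_C(\hat B)\subseteq B$, and let $\chi\in C_c^\infty(\hat B)$. Integrating $\chi\circ h^{-1}$ over the variables outside $C$, under $P_0$, gives a function $\psi\in C_c^q(B)$. For a tilt $\tau$ and the limit $\nu$ above,

$$\tau(\psi)=\int\chi\,Ae^{\mathrm i\zeta\cdot L_C\circ h_C}\,d\hat P_0,\qquad\nu(\psi)=\hat\nu(\chi). \tag{A5}$$

Here $\hat\nu$ is the image under $h^{-1}$ of the product of $\nu$ with the law of the remaining variables. It is a positive measure whose support is $\{h_E=a_E\}\cup\{h_E=b_E\}$.

### A1.2 Subspace identifiability under the width condition

Assume (W) and fix an estimate. It suffices to prove the following local statement:

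> If $h_s(\hat{\mathbf z})\in O$, then $h_s(\hat{\mathbf z}_s,\cdot)$ is constant near $\hat{\mathbf z}_c$.

Indeed, for $a=h_s(\hat{\mathbf z})\in O$, the set $\{y:h_s(\hat{\mathbf z}_s,y)=a\}$ is then open and closed, so it is the whole space. The set $h_s^{-1}(O)$ is dense. By continuity, $h_s$ does not depend on $\hat{\mathbf z}_c$.

If $m=1$, then $L$ is injective near every point of $O$, and the local statement follows from (A1). This proves Theorem 1(2).

Let $m\ge2$, and let the model have the property of Lemma 2. Take a box $\hat B_0$ around the given point such that all ranks are constant on $h_s(\hat B_0)$. Suppose that, on $\hat B_0$, the functions $h_i$ with $i\le n_s$ and $i\notin C$ do not depend on $\hat{\mathbf z}_c$. This holds initially for $C=\{1,\dots,n_s\}$. We show that a nonempty $C$ can be made smaller.

By (A1), $L_C\circ h_C$ depends only on $\hat{\mathbf z}_s$ in $\hat B_0$. Let $R\subseteq C$ be a smallest set whose deletion lowers the rank of $\Phi_C$. Then $1\le|R|\le m$. At each point of $h_s(\hat B_0)$, the set $R$ is the support of some $\xi^\top\Phi_C$.

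Fix $(x^0,y^0)\in\hat B_0$, split into estimated changing and invariant parts. Apply Lemma 2 with $a=b=h_C(x^0,y^0)$ and a small box $B$. Take a box $\hat B\subseteq\hat B_0$ around $(x^0,y^0)$ with $h_C(\hat B)\subseteq B$, and let $(x^0,y^1)\in\hat B$.

Choose nonnegative smooth bumps $f$ at $x^0$, $g_0$ at $y^0$ and $g_1$ at $y^1$, where $g_0$ and $g_1$ have the same mean under $\hat P_0$. By (A5), every tilt gives the same value to $f\otimes g_0$ and $f\otimes g_1$. Therefore

$$\hat\nu(f\otimes g_1)=\hat\nu(f\otimes g_0)>0.$$

Shrinking the bumps shows that $(x^0,y^1)$ lies in the support of $\hat\nu$. Since $R\subseteq E$, we get $h_R(x^0,y^1)=h_R(x^0,y^0)$.

Thus $h_R$ is locally constant in $\hat{\mathbf z}_c$ throughout the box $\hat B_0$, and so does not depend on $\hat{\mathbf z}_c$ there. We can replace $C$ by $C\setminus R$. Induction proves the local statement, and with it sufficiency in Theorem 1(3). ∎

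### A1.3 Necessity of the width condition

We first reduce the construction of a wrong estimate to finding suitable coordinates.

**Lemma 3.** *Let $r\ge\max\{1,q\}$ and $|C|=N\ge1$. Suppose that some open subset of $\mathbb R^C$ has a $C^{\max\{1,q\}}$ chart $(y',y_N)$ whose Jacobian determinant is $C^q$, and in which $L_C$ depends only on $y'$. Then the model is not subspace identifiable.*

*Proof.* In this chart, $P_{0,C}$ has a positive $C^q$ density $\varrho$. On a small box, replace $y_N$ by $v=\int_{y_N^0}^{y_N}\varrho(y',t)\,dt$. Replace the invariant variable $z_n$ by its distribution function $v'$. In the coordinates $(y',v,v')$, the law of $(z_C,z_n)$ is Lebesgue measure.

Rotate $(v,v')$ about an interior point, through an angle that depends smoothly on $y'$ and on the distance to that point. Choose the angle to be $\pi/2$ near the center and zero outside a compact subset of the chart. This map preserves Lebesgue measure and $y'$. Return to the original coordinates, extend by the identity, and leave all other variables fixed. Call the resulting map $h$.

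For $q=0$ and $q\ge1$, both $h$ and $h^{-1}$ are compositions of $C^q$ maps, and so are $C^q$. For $0<q<1$, use the metric given by $|y'-\tilde y'|^q$ plus the distance in the two remaining coordinates. The change to $(y',v,v')$, the rotation, and their inverses are locally Lipschitz in this metric. So $h,h^{-1}\in C^q$ again.

The map $h$ preserves $P_0$ and $L$, hence every $P_t$. Thus $\hat g=g\circ h$ with $\hat P_t=P_t$ is an estimate, and it has exactly $n_s$ changing variables. Near the center, the function $v$ of $\mathbf z_s$ varies with $\hat z_n$ while $\hat{\mathbf z}_s$ stays fixed. ∎

Suppose that (W) fails. Then there are $z^0\in O$ and $C\ne\emptyset$ such that every nonzero vector in the row space of $\Phi_C(z^0)$ has at least $\mu=m+1$ nonzero entries. Write $N=|C|$.

If $\Phi_C(z^0)=0$, then $L_C$ is locally constant, and Lemma 3 applies to the original coordinates. Otherwise $2\le\mu\le n_s$, and the maximality of $m$ in (2) gives

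$$\mu(r-1)\ge q,\quad\text{with strict inequality if }q=1.$$

The rank $k'$ of $\Phi_C(z^0)$ is less than $N$, because its row space contains no coordinate vector. Choose $k'$ independent rows, and let $\Lambda=\sum_{i\in C}\Lambda_i(z_i)$ be the corresponding components of $L_C$. By constant rank, $L_C$ is locally a function of $\Lambda$. It remains to complete $\Lambda$ to a chart as in Lemma 3.

**Case $q=0$.** Complete $\Lambda$ with some of the original coordinates. The chart is $C^1$, so its Jacobian determinant is continuous.

**Case $q\ge2$.** Here $m=1$. We may take $C$ to be a minimal dependent set of columns, relabeled as $\{1,\dots,N\}$. Then $k'=N-1$, and the kernel of $D\Lambda$ is spanned by a vector with no zero entry. Thus $(y,t)=(\Lambda,z_N)$ is a $C^q$ chart in which $\partial_tz_i\ne0$ for all $i\in C$.

In this chart, put $F_i=\Lambda_i'(z_i)\in C^{q-1}$ and

$$v(y,t)=\int_{t_0}^t\frac{dt'}{\det(F_1,\dots,F_{N-1})(y,t')}.$$

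The Jacobian determinant of $(\Lambda,v)$ with respect to $z_C$ equals one. We must check that $v$ is $C^q$, although its integrand is only $C^{q-1}$.

Clearly $\partial_tv\in C^{q-1}$. Each $F_i$ depends only on $z_i$, so

$$\partial_{y_a}F_i=\frac{\partial_{y_a}z_i}{\partial_tz_i}\,\partial_tF_i.$$

Hence $\partial_{y_a}v$ is a sum of integrals $I=\int_{t_0}^tG\,\partial_tF$, with scalar functions $F,G\in C^{q-1}$. Such an integral satisfies $\partial_tI=G\,\partial_tF$ and

$$\partial_{y_b}I=\big[G\,\partial_{y_b}F\big]_{t_0}^t+\int_{t_0}^t\big(\partial_{y_b}G\,\partial_tF-\partial_tG\,\partial_{y_b}F\big).$$

This follows by integration by parts for smooth $F,G$, and by $C^1$ approximation in general. Both expressions are $C^{q-2}$. So $I\in C^{q-1}$ and $v\in C^q$.

**Case $0<q<2$.** If $q=1$, strict inequality allows us to increase $q$ slightly while keeping $q\le r$ and $\mu(r-1)\ge q$. We may therefore assume that $q$ is not an integer. Put $\beta=\max\{q/\mu,\,q-1\}$. Then

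$$0<\beta<1,\qquad\beta\le r-1,\qquad\mu\beta\ge q,\qquad1+\beta\ge q.$$

*Rescaling.* Let $\Phi_0=D\Lambda(z_C^0)$. Then

$$\varepsilon^{-1}\big(\Lambda(z_C^0+\varepsilon y)-\Lambda(z_C^0)\big)=\Phi_0y+e(y),\qquad e(y)=\sum_ie_i(y_i),$$

where each $e_i$ has $C^{1+\beta}$ norm $O(\varepsilon^\beta)$ on $[-2,2]$. Multiply each $e_i$ by a cutoff equal to one on $[-1,1]$, and extend it with period $2\pi$.

*A function space.* Let $\varphi_0$ be smooth, even, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $j\ge1$, put $\varphi_j(\zeta)=\varphi_0(2^{-j}\zeta)-\varphi_0(2^{1-j}\zeta)$. On the $N$-torus, let $\Delta_{\mathbf j}$ be the Fourier multiplier with symbol $\prod_i\varphi_{j_i}(\zeta_i)$. These operators are uniformly bounded on $L^\infty$. Let $\mathcal A$ be the Banach space of real continuous functions with

$$\|f\|=\sup_{\mathbf j}2^{\beta(j_1+\dots+j_N)}\|\Delta_{\mathbf j}f\|_\infty<\infty.$$

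We use Bernstein's inverse theorem in the following form (see [16]). If $\alpha>0$ is not an integer, and $f_J$ are trigonometric polynomials of degree $O(2^J)$ with $\|f_J\|_\infty=O(2^{-\alpha J})$, then $\sum_Jf_J\in C^\alpha$. The space $\mathcal A$ has four properties.

1. We have $\mathcal A\subset C^\beta$. To see this, group the terms $\Delta_{\mathbf j}f$ by $J=\max_ij_i$.
2. A $C^\beta$ function of one coordinate satisfies $\|f\|\le c\|f\|_{C^\beta}$. Indeed, the other indices must be zero, and for $j\ge1$ the kernel of $\varphi_j$ has mean zero and scale $2^{-j}$. In particular, $\|De\|=O(\varepsilon^\beta)$.
3. We have $\|fg\|\le c\|f\|\|g\|$. Indeed, $\Delta_{\mathbf j}(\Delta_{\mathbf a}f\,\Delta_{\mathbf b}g)$ vanishes unless $\max\{a_i,b_i\}\ge j_i-3$ for all $i$. The sum of $2^{-\beta(a_i+b_i)}$ over such pairs is $O(2^{-\beta j_i})$.
4. A real even symbol that is smooth away from zero and homogeneous of degree zero, with any real value at zero, acts boundedly on $\mathcal A$. To see this, modify it inside the unit ball to make it smooth, and multiply it by a cutoff adapted to the support of $\Delta_{\mathbf j}$. After rescaling each $\zeta_i$ by $2^{j_i}$, the result has uniformly bounded support and derivatives. Its kernel therefore has uniformly bounded $L^1$ norm.

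*The linear equation.* Complete $\Phi_0$ by rows $H$ to a square matrix $M$ of determinant one. The last $N-k'$ columns $v_l$ of $M^{-1}$ span $\ker\Phi_0$. Thus $\sum_l(v_l\cdot\zeta)^2$ vanishes exactly on the row space of $\Phi_0$.

By compactness, there is $c_0>0$ such that every $\zeta$ in a conic neighborhood of this row space has $\mu$ entries of modulus at least $c_0|\zeta|$. Choose a symbol $\kappa$ as in property 4, supported in this neighborhood and equal to one on a smaller conic neighborhood, with $\kappa(0)=1$. Let $\Pi$ be the multiplier with symbol $\kappa$. Let $K_l$ have symbol

$$\frac{(1-\kappa(\zeta))\,(v_l\cdot\zeta)}{\mathrm i\sum_{l'}(v_{l'}\cdot\zeta)^2},$$

taken to be zero where $\kappa=1$. By property 4, $\Pi$ and all $\partial_aK_l$ are bounded on $\mathcal A$. Moreover,

$$\sum_lv_l\cdot\nabla K_lf=f-\Pi f.$$

If $\Delta_{\mathbf j}\Pi f\ne0$ and $J=\max_ij_i$, then $\mu$ of the indices are at least $J-O(1)$. The terms with a given $J$ therefore sum to $O(2^{-\mu\beta J})=O(2^{-qJ})$. By Bernstein's theorem, $\Pi f\in C^q$ for every $f\in\mathcal A$.

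*The nonlinear equation.* For $W=(K_lf)_l$, expanding the determinant gives

$$\det\begin{bmatrix}\Phi_0+De\\H+DW\end{bmatrix}=1+f-\Pi f+\mathcal N(De,DW).$$

Here $\mathcal N$ is a polynomial in which every monomial contains an entry of $De$, or at least two entries of $DW$. By properties 2–4, for small $\varepsilon$ the map $f\mapsto-\mathcal N(De,DW)$ is a contraction of a small ball of $\mathcal A$ into itself.

At its fixed point, the determinant equals $1-\Pi f$, which is positive and $C^q$. Also $DW\in\mathcal A\subset C^\beta$. So $(\Lambda,Hy+W)$ is a $C^{1+\beta}$ chart near $z_C^0$ with a $C^q$ Jacobian determinant.

Lemma 3 applies in every case. This proves Theorem 1(1) and completes the proof of Theorem 1. ∎

### A1.4 Component-wise identifiability

It suffices to show that each $h_i$, $i\le n_s$, depends on a single coordinate $\hat z_{\pi(i)}$. Indeed, $h_i$ is then a continuous open surjection of $\mathbb R$, hence a homeomorphism. The map $\pi$ is injective because $h$ is onto. By (A1), $\hat\gamma_j$ is nonconstant exactly when $j$ lies in the range of $\pi$.

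For $q\ge1$, it is enough that each $\nabla h_i$ has at most one nonzero entry on a dense set. By continuity and invertibility, it then has exactly one nonzero entry everywhere. The position of that entry is locally constant, and hence constant.

**Proof of Proposition 1(1).** Use only the first $n_s+2-m$ domains, so that $k=n_s+1-m$. Generically, the conclusion of Lemma 2 holds, and all $k\times k$ minors of $\Phi$ are nonzero at every rational point. These minors are then nonzero on a dense open set. Fix $\hat z^0$ with $a=h_s(\hat z^0)$ in that set, and fix $i\le n_s$.

Choose $R\ni i$ with $|R|=m$. Choose $\xi\ne0$ orthogonal to the other $k-1$ columns of $\Phi(a)$. It is orthogonal to no column in $R$. Lemma 2 applies on a small box $B$, with $C=E=\{1,\dots,n_s\}$. Take a box $\hat B\ni\hat z^0$ with $h_s(\hat B)\subseteq B$, and consider the $C^1$ manifold

$$Y=\{\hat z\in\hat B:\ h_l(\hat z)=a_l\text{ for all }l\le n_s,\ l\ne i\}.$$

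Let $\hat z\in Y$ and $b=h_s(\hat z)$. By (A1), the tilts in (A5) are product measures. Their limit $\hat\nu$ therefore satisfies

$$\hat\nu(f_0\otimes g_0)\,\hat\nu(f_1\otimes g_1)=\hat\nu(f_0\otimes g_1)\,\hat\nu(f_1\otimes g_0),$$

where $f_0,f_1$ are test functions of any one coordinate $j$, and $g_0,g_1$ are test functions of the others. Take nonnegative bumps at $\hat z^0$ and $\hat z$, so that the left side is positive. Shrinking them shows that $\hat z^0+(\hat z_j-\hat z_j^0)\mathbf e_j$ lies in the support of $\hat\nu$, and hence in $Y$.

Apply this along curves in $Y$ through $\hat z^0$. The tangent space of $Y$ at $\hat z^0$ is invariant under every coordinate projection, so it is a coordinate subspace. So is its orthogonal complement, which is spanned by the gradients $\nabla h_l(\hat z^0)$ with $l\le n_s$ and $l\ne i$. These gradients are linearly independent. Intersecting the complements over all $i\neq l$ shows that $\nabla h_l(\hat z^0)$ spans a coordinate axis. ∎

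**Proof of Proposition 1(2).** Fix $t\ge1$, and let $C$ be the set of variables that the pattern allows to change between $\mathbf u_0$ and $\mathbf u_t$. Write $\ell=\sum_{i\in C}\ell_i(z_i)$ for the log-likelihood ratio of these two domains. Every changing variable belongs to one such $C$, so it suffices to treat $i\in C$.

*Case $r<1$.* The following conditions are open and dense.

- For a given rational closed interval $J$ and $i\in C$, the maximum of $\ell_i$ on $J$ exceeds both endpoint values. For density, first smooth $\ell_i$. If an endpoint is a maximum, add next to it an interior bump of width $\delta$ and height $\delta^\rho$, where $r<\rho<1$.
- A given sum $\sum_\alpha c_\alpha\max_{J_\alpha}\ell_{i_\alpha}$ is nonzero. Here the $J_\alpha$ are rational closed intervals, disjoint for each variable, and the $c_\alpha$ are nonzero integers that sum to zero for each variable. For density, raise one $\ell_i$ by a small constant on one of its intervals, using a bump that avoids the others.

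So, generically, each $\ell_i$ has a dense set of local maxima, and the heights of distinct local maxima satisfy no such integer relation.

The local maxima of a sum of one-variable functions, strict or not, form a product set. By (A1), the local maxima of $\ell\circ h$ form a dense product set $\hat M$. Take $a,d\in\hat M$, and obtain $b,c\in\hat M$ by exchanging one coordinate. Then

$$\ell(h(a))+\ell(h(d))=\ell(h(b))+\ell(h(c)).$$

The absence of relations forces $\{h_i(a),h_i(d)\}=\{h_i(b),h_i(c)\}$ as multisets, for every $i\in C$. By continuity, this holds for all $a,d\in\mathbb R^n$. Hence both $h_i$ and $h_i^2$ are sums of one-variable functions.

Write $h_i=\sum_jf_j(\hat z_j)$. The mixed difference of $h_i^2$ in coordinates $j\neq l$ is twice the product of the increments of $f_j$ and $f_l$. It vanishes, so at most one $f_j$ is nonconstant.

*Case $1\le r<q$.* Fix $\rho\in(r,q)$ and put $Q=\lceil q\rceil\ge2$. Generically, for every $i\in C$ and $N\ge1$, there are $0<\delta<1/N$ and a smooth $f$ such that, on $[-N,N]^C$,

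$$\|f\|_{C^Q}<\delta^{\rho-q}/N,\qquad|\ell-f-\delta^\rho\cos(z_i/\delta)|<\delta^\rho/N. \tag{A6}$$

This condition is open. It is dense because we can smooth $\ell$ and then add the cosine with a cutoff, at a $C^r$ cost of $O(\delta^{\rho-r})$.

Suppose that $\alpha=\partial_jh_i(\hat z^0)$ and $\alpha'=\partial_lh_i(\hat z^0)$ are both nonzero, with $j\ne l$. Choose $\sigma>0$ so small that

$$\Omega=(e^{\mathrm i\sigma\alpha}-1)^{Q-1}(e^{\mathrm i\sigma\alpha'}-1)\ne0.$$

Let $\mathcal T$ take $Q-1$ forward differences in coordinate $j$ and one in coordinate $l$, all with step $\sigma\delta$. By (A1), $\mathcal T(\ell\circ h)=0$. Near $\hat z^0$ and as $N\to\infty$, we have $\mathcal T(f\circ h)=O(\delta^q\|f\|_{C^Q})=o(\delta^\rho)$. So (A6) gives $\mathcal T\cos(h_i/\delta)=o(1)$.

On the other hand, at points within $O(\delta)$ of $\hat z^0$,

$$\mathcal T\cos(h_i/\delta)=\operatorname{Re}\big(\Omega e^{\mathrm ih_i/\delta}\big)+o(1).$$

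Since $\alpha\ne0$, a displacement of $O(\delta)$ in coordinate $j$ makes the real part equal to $|\Omega|$. This is a contradiction. ∎

### A1.5 Counting the distributions

If $r<\max\{1,q\}$, then $m=n_s$, and both parts of Theorem 2 follow from Proposition 1(2). Assume now that $r\ge\max\{1,q\}$.

For a generic model with the full pattern, all maximal minors of $\Phi$ are nonzero on a dense open set. There, lowering the rank of $\Phi_C$ requires deleting $\max\{1,|C|-k+1\}$ columns. So $w=\max\{1,n_s-k+1\}$. Condition (W) holds exactly when $T=k+1\ge n_s+2-m$, and Theorem 1 gives part 1.

If $w(\Phi)\le m$ at some point, we can repeatedly delete at most $m$ columns, lowering the rank each time, until no column remains. Hence $n_s\le mk$. By Theorem 1(1), every subspace identifiable model has $T\ge1+\lceil n_s/m\rceil$.

Conversely, split the changing variables into $\lceil n_s/m\rceil$ groups of size at most $m$. Let $\mathbf u_t$ differ from $\mathbf u_0$ only on group $t$. For a generic model with this pattern, no column of $\Phi$ vanishes on a dense open set, and there $w\le m$. Such a model is subspace identifiable by Theorem 1. Further domains can only shrink the set of estimates and enlarge $\hat{\mathbf z}_s$, so identifiability persists for larger $T$. This proves part 2. ∎
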